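# Minimax Inference for a Change-point in Piecewise Polynomial Time-varying Autoregressions of Growing Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying autoregressions with piecewise polynomial parameter curves describe smooth and abrupt changes within one model. Polynomials are used because they approximate every continuous curve. However, approximation requires a large degree, whereas existing change-point theory keeps the degree fixed. In this paper, we determine how large the degree $q$ can be for a Gaussian series of length $T$ with one change-point of fixed size away from the ends of the sample. A kink is uniformly detectable below, and not above, a critical degree of order $(T/\log T)^{1/6}$, whose constant we find exactly. With no separate bound on the slopes of the curves, the minimax error for its location has order $q\sqrt T$ until $q$ reaches order $T^{1/12}$. It then leaps to $T^{2/3}\{\log T/\log(T/q^6)\}^2$, and at the critical degree it leaps to $T$. Under a sufficiently large fixed bound on the slopes, the first leap disappears and the second remains. A jump, by contrast, can be located within $O_p(1)$ up to degrees of order $(T/\log T)^{1/2}$.

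## 1 Introduction

Locally stationary models (Dahlhaus, 1997) allow the dynamics of a time series to drift, and change-points allow them to break. Ng et al. (2026) combined the two in a time-varying autoregressive (tvAR) model with piecewise polynomial parameter curves. They distinguished a *jump*, where a curve is discontinuous, from a *kink*, where only its slope is, and reported localization errors $O_p(1)$ and $O_p(\sqrt T)$, respectively. The restriction to polynomials is motivated there by the Stone–Weierstrass theorem. That argument calls for a large degree, but their theory treats the degree as a constant. It is therefore natural to ask how far their conclusions extend.

The related literature also fixes the degree. The root-$T$ rate in segmented regression goes back to Feder (1975). Chen (2021) showed that the minimax error for linear pieces becomes $T^{2/3}$ when continuity is not known. Closest to our work, Yu et al. (2022) gave nearly matching upper and lower bounds for piecewise polynomial means of any fixed degree; see also Gavioli-Akilagun and Fryzlewicz (2023). More recently, Kaddoura (2026) obtained minimax rates for kinks in piecewise linear panel coefficients. For fixed smoothness classes, see Korostelev (1987), Goldenshluger et al. (2006) and Bengs and Holzmann (2019). Gelman and Imbens (2019) warned that polynomials of high degree give noisy estimates at a known cutoff. We know of no minimax theory for an unknown change-point in which the degree diverges.

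In this paper, we develop such a theory for a Gaussian tvAR model with one change-point $\tau\in[\nu T,(1-\nu)T]$. For kinks of size at least $\kappa$ in the Fisher metric, with $\kappa\le1/4$ and $\nu$ fixed, the critical degree is

$$q^*=\Big\{18\kappa^2\nu^3(1-\nu)^3\,\frac{T}{\log T}\Big\}^{1/6}. \tag{1.1}$$

Suppose that the curves stay in a fixed compact set of causal parameters, as in Assumption 4.1, with no separate bound on their slopes. For every fixed $\eta\in(0,1)$, the minimax error has the following order.

| Degree | Minimax error for $\tau$ |
|---|---|
| $q\le cT^{1/12}$ | $q\sqrt T$ |
| $CT^{1/12}\le q\le(1-\eta)q^*$ | $T^{2/3}\{\log T/\log(T/q^6)\}^2$ |
| $q\ge(1+\eta)q^*$ | $T$ |

The upper and lower bounds match with no logarithmic gap. The first leap, from $T^{7/12}$ to $T^{2/3}$, occurs although the curve is known to be continuous: the two polynomials can cross twice in quick succession. The second occurs because a polynomial can bend within a distance $q^{-2}$ of the end of its segment, so that a kink of fixed size can leave almost no trace.

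The remaining sections are arranged as follows. Section 2 collects background material. Section 3 states the problem and constructs a three-step estimator. Section 4 presents the theorems, and Section 5 gives the models behind the lower bounds. Conclusions are drawn in Section 6, and all proofs are in Section 7.

## 2 Backgrounds on tvAR Models and Polynomials

### 2.1 Time-varying Autoregressive Models

We observe

$$X_t=\sum_{i=1}^p\phi_i(t/T)X_{t-i}+\sigma(t/T)\varepsilon_t,\qquad t=1,\dots,T,$$

where $p$ is fixed, the $\varepsilon_t$ are independent $N(0,1)$, and $X_t=0$ for $t\le0$. Write $\theta=(\phi_1,\dots,\phi_p,\sigma)^\top$, $\theta_t=\theta(t/T)$, $Z_t=(X_{t-1},\dots,X_{t-p})^\top$ and $W_t=(X_t,Z_t^\top)^\top$. The Euclidean norm is $|\cdot|$.

A parameter $\vartheta$ is *causal* if $\sigma>0$ and $1-\sum_i\phi_iz^i\ne0$ for $|z|\le1$. Let $\Gamma(\vartheta)$ and $\Sigma(\vartheta)$ be the covariance matrices of $Z_t$ and $W_t$ in the corresponding stationary autoregression. Its Fisher information is $\mathbf I(\vartheta)=\operatorname{diag}\{\Gamma(\vartheta)/\sigma^2,\,2/\sigma^2\}$.

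For a block $B$ of time points, $\hat\theta(B)$ consists of the least squares coefficients of $X_t$ on $Z_t$, $t\in B$, and the root mean squared residual. For $1\le Q\le T^{1/6}$, put $N=T/Q^2$ and $h=\lceil N^{2/3}\rceil$. Our local estimator is

$$Y_Q(u)=\hat\theta(\{s(u)-h,\dots,s(u)+h\}),$$

where $s(u)$ is the integer in $[2h,T-h]$ nearest to $uT$.

### 2.2 Polynomial Inequalities

Let $P$ be a polynomial of degree at most $n$ on $[a,b]$, with supremum norm $\|P\|_\infty$ there. The inequalities of the Markov brothers and of Bernstein state that

$$\|P^{(j)}\|_\infty\le\frac1{j!}\Big(\frac{2n^2}{b-a}\Big)^j\|P\|_\infty,\qquad |P'(u)|\le\frac{n\|P\|_\infty}{\sqrt{(u-a)(b-u)}}. \tag{2.1}$$

The first implies $\|P\|_\infty\le Cn(b-a)^{-1/2}\|P\|_2$ for $n\ge1$. For $[a,b]=[0,1]$, Chebyshev's growth bound gives $|P(x)|\le(4x)^n\|P\|_\infty$ for $x\ge1$. See Borwein and Erdélyi (1995, Chapter 5).

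The Fejér polynomial $F_n$, defined by $F_n(\sin^2x)=\sin^2(nx)/(n^2\sin^2x)$, has degree $n-1$ and satisfies

$$F_n(0)=1,\qquad 0\le F_n(u)\le\min\{1,(n^2u)^{-1}\}\quad\text{on }[0,1]. \tag{2.2}$$

For fixed $a,b\in(0,1]$, let $\mathcal S_n(a,b)$ be the space of continuous functions on $[-a,b]$ that are polynomials of degree at most $n$ on each side of zero. Put $\Delta g=g'(0+)-g'(0-)$. Define $\zeta_n\in\mathcal S_n(a,b)$ by $\int\zeta_ng=\Delta g$ for all $g\in\mathcal S_n(a,b)$. Lemma 7.1 shows that

$$\|\zeta_n\|_2^2\sim v(a,b)\,n^6,\qquad v(a,b)=\tfrac1{12}(a^{-1}+b^{-1})^3. \tag{2.3}$$

To localize $\zeta_n$, put $\rho=T^{-1/3}$, $n_0=\lfloor T^{1/6}/\log^3T\rfloor$ and $d=6/n_0^2\asymp\rho\log^6T$. On $[-1,1]$, let

$$\Psi(u)=\big[F_{n_0}(|u|)\{2-F_{n_0}(|u|)\}\big]^{\lceil2\log^2T\rceil}.$$

On each side of zero, $\Psi$ has degree $n_\Psi=O(T^{1/6}/\log T)=o(q^*)$. Since $\Psi(0)=1$ and $\Psi'(0\pm)=0$,

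$$0\le\Psi\le1,\qquad \Psi(u)\le e^{-2\log^2T}\ \text{ for }|u|\ge d,\qquad \Delta(\Psi g)=\Delta g. \tag{2.4}$$

## 3 Change-point Estimation for tvAR Models of Growing Degree

### 3.1 Problem Settings

We consider curves $\theta:[0,1]\to\Theta$ that are polynomials of degree at most $q$ on $[0,r]$ and on $(r,1]$, for some $r=r(\theta)\in[\nu,1-\nu]$, with $|\theta'|\le L$ on both pieces. The value $L=\infty$ is allowed. Put $\tau=Tr$. We distinguish three classes of such curves:

- $\mathcal N$ (no change): the two polynomials coincide.
- $\mathcal J$ (jump): $|\theta(r+)-\theta(r)|\ge\kappa$.
- $\mathcal K$ (kink): $\theta$ is continuous and $|\mathbf I(\theta(r))^{1/2}\Delta_\theta|\ge\kappa$, where $\Delta_\theta=\theta'(r+)-\theta'(r-)$.

Fix $\alpha\in(0,1/2)$. For $\mathcal C=\mathcal J$ or $\mathcal K$, the minimax testing and localization errors are

$$\mathcal E_T(\mathcal C)=\inf_{\varphi}\Big\{\sup_{\mathcal N}\mathbb P_\theta(\varphi=1)+\sup_{\mathcal C}\mathbb P_\theta(\varphi=0)\Big\},$$

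$$\mathcal R_T(\mathcal C)=\inf\Big\{s:\ \sup_{\mathcal C}\mathbb P_\theta(|\hat\tau-\tau|>s)\le\alpha\text{ for some estimator }\hat\tau\Big\}.$$

Thus $2\mathcal R_T$ is the smallest possible length of a fixed-length confidence interval with uniform coverage $1-\alpha$. We write

$$\bar L=\min(L,q^2),\qquad \Lambda=T/q^6,\qquad M=1+\frac{\log\bar L}{\log\Lambda}.$$

The following procedure is for kinks with $q\le(1-\eta)q^*$, so that $\Lambda\ge c\log T$. If a step has to choose from an empty set, it returns $1/2$.

### 3.2 First Step: Scanning with Extremal Kernels

Let $Q=\lfloor(1-\eta)q^*\rfloor$ and $v_*=v(\nu,1-\nu)$, which is the maximum of $v(r,1-r)$ on $[\nu,1-\nu]$. Fix a finite partition $a_0<a_1<\cdots$ of $[\nu,1-\nu]$ with $v(a_i,1-a_{i+1})\le(1+\eta)v_*$ for all $i$. With $\zeta_{Q+n_\Psi}$ taken for $(a,b)=(a_i,1-a_{i+1})$, define

$$K_i=\Psi\,\zeta_{Q+n_\Psi}\mathbb 1_{[-d,d]},\qquad \hat\Delta_i(z)=\int K_i(u-z)Y_Q(u)\,du.$$

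The set of potential kinks is

$$\hat C=\Big\{z\in[\nu,1-\nu]\cap T^{-1}\mathbb Z:\ Y_Q(z)\text{ is causal},\ \max_i|\mathbf I(Y_Q(z))^{1/2}\hat\Delta_i(z)|\ge(1-\eta)\kappa\Big\}.$$

We reject $\mathcal N$ if $\hat C\ne\emptyset$, and put $\hat r^{(1)}=\min\hat C$.

### 3.3 Second Step: Selection among Rival Curves

Put $m=\lceil14M\rceil$, $D=\rho\log^{13}T$, $\gamma=1/200$ and $\omega(y)=(1+y)^\gamma$. For $z\in[0,1]$, define

$$\|g\|_{(z)}=\max_j\ \frac1{\rho^2\,\omega(|j-z/\rho|)}\Big|\int_{j\rho}^{(j+1)\rho}g\Big|,$$

where the maximum is over the cells $[j\rho,(j+1)\rho]\subset[0,1]$. This seminorm is most sensitive near $z$, and

$$\|g\|_{(z')}\le\omega(|z-z'|/\rho)\,\|g\|_{(z)}. \tag{3.1}$$

Choose a finite $\mathcal G\subset\mathcal K$ such that each $\theta\in\mathcal K$ has an $f\in\mathcal G$ with $\|f-\theta\|_\infty\le\rho$ and $|r(f)-r(\theta)|\le\rho$. This is possible because $\mathcal K$ is bounded and equicontinuous for each $T$. Call $f,g\in\mathcal G$ *rivals* if $32m^2\rho\le|r(f)-r(g)|\le4D$, and put

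$$\chi(f,g)=\max\{1,\ \|f-g\|_{(r(f))},\ \|f-g\|_{(r(g))}\}.$$

Let $S_x^+(f)$ be the set of locations $r(g)>r(f)$ of rivals $g$ with $\chi(f,g)\le x$. Define $S_x^-(f)$ in the same way with $r(g)<r(f)$. Fix a point $z_x^\pm(f)$ in each of these sets that is nonempty. None of these objects depends on the data.

Given a constant $A\ge1$, we *accept* $f\in\mathcal G$ if

$$|r(f)-\hat r^{(1)}|\le2D,\qquad \|Y_q-f\|_{(r(f))}\le A,\qquad \|Y_q-f\|_{(z_x^\pm(f))}\le A\sqrt x,$$

the last for all $x\in\{1,2,4,\dots\}$ and signs for which the point is defined. Let $\hat r^{(2)}=r(f)$ for the first accepted $f$.

The sets $S_x^\pm(f)$ turn out to be very short. This lets us avoid a union bound over all locations, and hence an extra logarithm, in the spirit of the local entropy method of Birgé (1983).

### 3.4 Third Step: Final Adjustment by Intersection

This step is used when $\bar Lq^2\rho$ is small. As in Hudson (1966), we intersect two fitted curves. Let $z$ be the multiple of $\rho$ nearest to $\hat r^{(2)}$, and let $\delta=A'\rho$ for a constant $A'$.

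For $j=0,1,2$, choose a kernel $K_j^-$ on $[0,z-\delta]$ such that $\int K_j^-P=P^{(j)}(z-\delta)$ for all $P$ of degree at most $q$, and

$$\|K_j^-\|_1\le Cq^{2j},\qquad\|K_j^-\|_\infty\le Cq^{2j+2}. \tag{3.2}$$

Such kernels exist by the norming set argument of Jetter et al. (1999). Split the interval into $4q^2$ equal cells. By (2.1), $\|P\|_\infty$ is at most twice the largest absolute cell mean of $P$. By (2.1) and the Hahn–Banach theorem, $P^{(j)}(z-\delta)$ is then a linear combination of the cell means whose coefficients have absolute sum at most $Cq^{2j}$.

Put

$$\hat\theta_-(u)=\sum_{j=0}^2\frac{(u-z+\delta)^j}{j!}\int K_j^-Y_q,$$

and define $\hat\theta_+$ symmetrically from $[z+\delta,1]$. The final estimate $\hat r^{(3)}$ is the smallest minimizer of $|\hat\theta_+-\hat\theta_-|$ on $[z-\delta,z+\delta]$.

## 4 Asymptotic Properties

The results hold under two assumptions.

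**Assumption 4.1.** The numbers $\nu\in(0,1/2)$, $\kappa\in(0,1/4]$ and $\eta\in(0,1)$ are fixed. The set $\Theta$ is a fixed compact set of causal parameters that contains $(s,0,\dots,0,1)^\top$ for all $|s|\le2\kappa$.

**Assumption 4.2.** The degree $q\ge1$ and the slope bound $L\in[L_0,\infty]$ may depend on $T$. Here $L_0\ge1$ is a constant that depends only on $\nu$ and is specified in Model 1 below.

The last part of Assumption 4.1 and the condition $L\ge L_0$ ensure that the models of Section 5 are admissible. Our first result identifies the largest degree at which kinks can be detected.

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold, and define $q^*$ by (1.1).*

*(a) If $q\le(1-\eta)q^*$, then $\mathcal E_T(\mathcal K)\to0$ and $\sup_{\mathcal K}\mathbb P_\theta(|\hat r^{(1)}-r|>D)\to0$.*

*(b) If $q\ge(1+\eta)q^*$, then $\mathcal E_T(\mathcal K)\to1$ and $\mathcal R_T(\mathcal K)\asymp T$.*

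Above $q^*$, therefore, neither the number nor the relative location of kinks has a uniformly consistent estimator. The next result gives the order of the localization error below $q^*$.

**Theorem 4.2.** *Suppose that Assumptions 4.1 and 4.2 hold and $q\le(1-\eta)q^*$. There are constants $0<c_1<c_2$ such that the following hold.*

*(a) If $\bar Lq^2\le c_1T^{1/3}$, then $\mathcal R_T(\mathcal K)\asymp q\sqrt T$, and $T\hat r^{(3)}$ attains this order.*

*(b) If $\bar Lq^2\ge c_2T^{1/3}$, then $\mathcal R_T(\mathcal K)\asymp M^2T^{2/3}$, and $T\hat r^{(2)}$ attains this order.*

*All constants, including $A$ and $A'$, depend only on $p,\Theta,\kappa,\nu,\eta$ and $\alpha$.*

For $L=\infty$, we have $\bar Lq^2=q^4$ and $M\asymp\log T/\log(T/q^6)$, which gives the table in Section 1. For fixed finite $L$, part (a) covers all $q\le(1-\eta)q^*$. In both cases, the order $\sqrt T$ is optimal for bounded degree and unattainable when $q\to\infty$.

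Finally, jumps tolerate much larger degrees. The following is a version of the result of Korostelev (1987) for a diverging Lipschitz constant.

**Theorem 4.3.** *Suppose that Assumptions 4.1 and 4.2 hold. There is a constant $c_3>0$ such that $\mathcal E_T(\mathcal J)\to0$ and $\mathcal R_T(\mathcal J)=O(1)$ if $\bar L\le c_3T/\log T$. If $\bar L\ge T/\log T$, then $\mathcal E_T(\mathcal J)\to1$ and $\mathcal R_T(\mathcal J)\asymp T$.*

*Remark 1.* The thresholds in Theorems 4.2 and 4.3 are located only up to constant factors. The procedures use the parameters of the class, and the second step is an exhaustive search whose purpose is to show that the lower bound is attained.

## 5 Least Favourable Models

In each model, $\sigma\equiv1$ and $\phi_2=\cdots=\phi_p\equiv0$, so we specify only $\phi_1$. At such parameters $\mathbf I_{11}=(1-\phi_1^2)^{-1}\ge1$. Hence a change of slope of absolute size at least $\kappa$ meets the size condition in $\mathcal K$.

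*Model 1 (a hidden kink).* Let $Q=\lceil(1+\eta)q^*\rceil$. Fix $\beta\in(0,1-2\nu)$ with $v(\nu+\beta,1-\nu)\ge v_*/(1+\eta)$. With $\zeta=\zeta_{Q-n_\Psi}$ taken for $(a,b)=(\nu+\beta,1-\nu)$, put

$$g=\kappa\Psi\zeta/\|\zeta\|_2^2,\qquad\phi_1(u)=g(u-r),\quad r\in[\nu,\nu+\beta].$$

The pieces have degree at most $Q$. Since $\Delta\zeta=\|\zeta\|_2^2$, (2.4) gives $\Delta g=\kappa$. Moreover, $\|g\|_\infty\le CQ/\|\zeta\|_2\le CQ^{-2}$, with $C$ depending only on $\nu$. By (2.1), $\|g'\|_\infty$ is bounded by a constant $L_0\ge1$ depending only on $\nu$.

*Model 2 (a shifted kink).* Let $\delta=c_0q/\sqrt T$ and $r'=1/2+\delta$, where $c_0$ is a small constant. Consider the pair

$$f_0(u)=\kappa(u-\tfrac12)_+,\qquad f_1(u)=\kappa\{u-\tfrac12-\delta F_q(u-r')\}\mathbb 1_{\{u>r'\}}.$$

The second curve bends later and catches up with the first over a distance of order $q^{-2}$.

*Model 3 (two crossings).* For an integer $k\ge1$, let $\mu=4k-2$, $n=\lfloor q/\mu\rfloor$, $\rho_0=c_0\rho$ and $\delta=k^2\rho_0$. Put

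$$R(x)=x(1-x)F_k(x(1-x))^2,\qquad\Phi(u)=uF_n(u),\qquad P(u)=2\kappa\delta R(\Phi(u)/\delta).$$

Let $u_1$ be the smallest positive solution of $\Phi(u)=\delta$, and consider

$$f_0(u)=P(u-\tfrac12)\mathbb 1_{\{u>1/2\}},\qquad f_1(u)=P(u-\tfrac12)\mathbb 1_{\{u>1/2+u_1\}}.$$

Both curves switch from zero to the same polynomial, at two different zeros of that polynomial.

*Model 4 (a hidden jump).* With $n=\lfloor(T/\log T)^{1/2}\rfloor$, let $\phi_1(u)=\kappa F_n(u-r)\mathbb 1_{\{u>r\}}$.

## 6 Conclusion

We have determined the cost of raising the polynomial degree in a piecewise Gaussian tvAR model with one change-point of fixed size. Jumps keep their bounded error up to degrees of order $(T/\log T)^{1/2}$. Kinks lose the root-$T$ rate as soon as the degree diverges, and cease to be uniformly detectable at the explicit degree (1.1). These are minimax statements, and the least favourable curves depend on $T$. Several change-points, and adaptation to an unknown degree, are not treated here.

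## 7 Supplementary Material

All statements hold for sufficiently large $T$, uniformly over the class under consideration. Constants $c,C>0$ depend only on $p,\Theta,\kappa,\nu,\eta$, and $C_\alpha$ may also depend on $\alpha$. Compactness gives $|\Delta_\theta|\ge c$ on $\mathcal K$. By (2.1), on each piece,

$$|\theta^{(j+1)}|\le C\bar L\,(Cq^2)^j/j!,\qquad j\ge0. \tag{7.1}$$

### 7.1 Auxiliary Lemmas

**Lemma 7.1.** *Relation (2.3) holds.*

*Proof.* First drop the continuity constraint, and put $\mathsf Jg=g(0+)-g(0-)$. The $j$th orthonormal Legendre polynomial $e_j$ on $[0,b]$, suitably signed, has $e_j(0)=\sqrt{(2j+1)/b}$ and $e_j'(0)=-j(j+1)e_j(0)/b$. On $[-a,0]$, replace $b$ by $a$ and reverse the sign of the derivative. Summing over $j\le n$ gives

$$\|\mathsf J\|^2\sim(a^{-1}+b^{-1})n^2,\qquad\langle\Delta,\mathsf J\rangle=\tfrac12(a^{-2}-b^{-2})n^4+O(n^3),\qquad\|\Delta\|^2\sim\tfrac13(a^{-3}+b^{-3})n^6.$$

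Now $\|\zeta_n\|_2^2$ is the squared norm of $\Delta$ on the kernel of $\mathsf J$, namely $\|\Delta\|^2-\langle\Delta,\mathsf J\rangle^2/\|\mathsf J\|^2$. The result follows from $(x^3+y^3)/3-(x-y)^2(x+y)/4=(x+y)^3/12$. ∎

**Lemma 7.2.** *Let $\theta\in\mathcal N\cup\mathcal K\cup\mathcal J$ and $\bar L=o(T)$. Put $t_0=\lfloor\tau\rfloor$ if $\theta\in\mathcal J$ and $t>\tau$, and $t_0=0$ otherwise. Then*

$$|\mathbb EW_tW_t^\top-\Sigma(\theta_t)|\le C\{\bar L/T+e^{-c(t-t_0)}\}. \tag{7.2}$$

*For deterministic matrices $B_t$ and $x>0$, the sum $U=\sum_t\operatorname{tr}\{B_t(W_tW_t^\top-\mathbb EW_tW_t^\top)\}$ satisfies*

$$\operatorname{Var}U\le C\sum_t|B_t|^2,\qquad\mathbb P\big(U>\sqrt{2x\operatorname{Var}U}+Cx\max_t|B_t|\big)\le e^{-x}. \tag{7.3}$$

*Proof.* We use the standard argument for slowly varying recursions. Write $W_t=\mathbf A_tW_{t-1}+\sigma(t/T)\varepsilon_t(1,0,\dots,0)^\top$, where $\mathbf A_t=\mathbf A(\theta_t)$ is the companion matrix. By compactness, $\|\mathbf A(\vartheta)^{k_0}\|\le1/4$ on $\Theta$ for some $k_0$. Consecutive matrices differ by $o(1)$, except at a jump. Hence a product of $k_0$ consecutive matrices has norm at most $1/2$ unless it straddles the jump, and a product of $j$ consecutive matrices has norm at most $Ce^{-cj}$.

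The difference $E_t$ in (7.2) satisfies $E_t=\mathbf A_t\{E_{t-1}+\Sigma(\theta_{t-1})-\Sigma(\theta_t)\}\mathbf A_t^\top$. Iterating proves (7.2).

The geometric decay also shows that the linear map $(\varepsilon_t)\mapsto(X_t)$ has bounded operator norm. Since $U$ is a centred banded quadratic form in $(X_t)$, it has the law of $\sum_i\lambda_i(\varepsilon_i^2-1)$, with $\sum\lambda_i^2\le C\sum|B_t|^2$ and $\lambda_*=\max|\lambda_i|\le C\max|B_t|$. For $0<s<1/(2\lambda_*)$, we have $\log\mathbb Ee^{sU}\le s^2\sum\lambda_i^2/(1-2s\lambda_*)$. Chernoff's bound gives (7.3), as in Laurent and Massart (2000, Lemma 1). ∎

**Lemma 7.3.** *Let $\theta\in\mathcal N\cup\mathcal K$, $q\le Q\le T^{1/6}$ and $N=T/Q^2$. There are an event $\Omega$ with $\mathbb P(\Omega)\to1$ and centred random vectors $\Xi(K)$, linear in the bounded function $K$, with the following properties.*

*(i) On $\Omega$, $\|Y_Q-\theta\|_\infty=o(1)$ and, for all $K$,*

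$$\Big|\int K(Y_Q-\theta)-\Xi(K)\Big|\le CN^{-2/3}\big(\|K\|_1\log T+Q^{-2}\|K\|_\infty\big).$$

*(ii) For $|e|\le C$, the variable $U=e^\top\Xi(K)$ has $\operatorname{Var}U\le C\|K\|_2^2/T$ and*

$$\mathbb P\big(U>\sqrt{2x\operatorname{Var}U}+Cx\|K\|_\infty/T\big)\le e^{-x}.$$

*(iii) If $K$ is supported in a subinterval of $[\nu/2,1-\nu/2]$ on which $\theta=\vartheta+o(1)$, with $\vartheta\in\Theta$, then*

$$\operatorname{Var}U\le(1+o(1))\,e^\top\mathbf I(\vartheta)^{-1}e\,\|K\|_2^2/T.$$

*Proof.* Let $S_s$ be the average of $W_tW_t^\top$ over $|t-s|\le h$. Then $Y_Q(u)=G(S_{s(u)})$, where in block notation

$$G(S)=\big(S_{22}^{-1}S_{21},\ (S_{11}-S_{12}S_{22}^{-1}S_{21})^{1/2}\big).$$

The map $G$ is smooth near $\Sigma(\Theta)$, and $G(\Sigma(\vartheta))=\vartheta$. Let $\dot G_t$ be its derivative at $\Sigma(\theta_t)$. Differentiation gives

$$\xi_t:=\dot G_t[W_tW_t^\top-\Sigma(\theta_t)]=\sigma(t/T)\big(\Gamma(\theta_t)^{-1}Z_t\varepsilon_t,\ (\varepsilon_t^2-1)/2\big).$$

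These are martingale differences. By (7.2), their covariance is $\mathbf I(\theta_t)^{-1}+o(1)$ for $t\ge h$. Let $\bar\xi_s$ be their average over $|t-s|\le h$.

The difference $\dot G_s[S_s-\mathbb ES_s]-\bar\xi_s$ is the average of $(\dot G_s-\dot G_t)[W_tW_t^\top-\mathbb EW_tW_t^\top]$, and $|\dot G_s-\dot G_t|\le Ch/N$. Apply (7.3) with $x=2\log T$. On an event $\Omega$ of probability $1-O(1/T)$, for all $s$,

$$|S_s-\mathbb ES_s|\le CN^{-1/3}\sqrt{\log T},\qquad|\dot G_s[S_s-\mathbb ES_s]-\bar\xi_s|\le CN^{-2/3}\sqrt{\log T}.$$

On each piece, the first two derivatives of $\Sigma(\theta(u))$ are $O(Q^2)$ and $O(Q^4)$. With (7.2), this gives $\mathbb ES_s-\Sigma(\theta_s)=O(N^{-1/3})$. If the window does not contain the kink, its symmetry improves the bound to $O(N^{-2/3})$. A Taylor expansion of $G$ now yields

$$Y_Q(u)-\theta(u)-\bar\xi_{s(u)}=O(N^{-2/3}\log T),$$

except within $Ch/T$ of $0$, $r$ or $1$, where the bound is $O(N^{-1/3})$. Since $N^{-1/3}h/T\le CN^{-2/3}Q^{-2}$, part (i) holds with

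$$\Xi(K)=\int K(u)\bar\xi_{s(u)}\,du=\sum_tw_t\xi_t,\qquad w_t=\frac1{2h+1}\int_{\{|s(u)-t|\le h\}}K(u)\,du.$$

Each domain of integration has length at most $Ch/T$, and exactly $(2h+1)/T$ away from the ends of the sample. Each $u$ belongs to $2h+1$ of them. Hence $|w_t|\le C\|K\|_\infty/T$ and, by the Cauchy–Schwarz inequality, $\sum w_t^2\le C\|K\|_2^2/T$. The last constant is one in case (iii). Parts (ii) and (iii) follow from (7.3) and the orthogonality of the $\xi_t$. ∎

The next two lemmas use the notation of Section 3.3, with $q\le(1-\eta)q^*$ and $H_1=(\log T)^{1/6}$. Note that $m=O(\log T)$.

**Lemma 7.4.** *Let $f,g\in\mathcal K$ and $w=f-g$. Let $V\subset[0,1]$ be an interval of length $\ell=Hm^2\rho$, $32\le H\le H_1$, with neither kink in its interior. Let $z$ be an endpoint of $V$, and suppose that $\|w\|_{(z)}\le x$ with $x\ge1$.*

*(i) The derivative at $z$ from within $V$ satisfies $|w'(z)|\le CxH^{\gamma-1}+o(1)$.*

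*(ii) If $u\in V$ is at distance $y\rho>0$ from $z$ and at least $m^2\rho$ from the other endpoint, then $|w'(u)|\le Cx(y+H)^\gamma y^{-1/2}+o(1)$.*

*Proof.* We argue for each coordinate. Let $R$ be the Taylor polynomial of degree $m$ of $w|_V$ at $z$. We have $q^2\rho=\Lambda^{-1/3}$, $H\le C\Lambda^{1/6}$ and $\Lambda^{m/14}\ge\max(\Lambda\bar L,m^2)$. By (7.1) and $m!\ge(m/e)^m$, on $V$,

$$|w'-R'|\le C\bar L\frac{(Cq^2\ell)^m}{(m!)^2}\le C\bar L(CH\Lambda^{-1/3})^m\le C\bar L\Lambda^{-m/7}\le\frac C{m^2\Lambda}.$$

Thus $w'-R'=o(1)$ and $|w-R|\le\rho$. By the mean value theorem for integrals, every subinterval of $V$ of length $2\rho$ contains a point $s$ with $|R(s)|\le Cx\rho\,\omega(|s-z|/\rho)$.

For $1\le n\le m$, put $F(s)=F_n(|s-z|/\ell)$, $U=RF$ and $y_n=\ell/(n^2\rho)\ge H$. By (2.2), $|U|\le Cx\rho y_n^\gamma$ at the points just found. Since $U$ has degree at most $2m$, Markov's inequality gives $\|U'\|_\infty\le8\|U\|_\infty/(H\rho)$ on $V$. Therefore $\|U\|_\infty\le Cx\rho y_n^\gamma+16\|U\|_\infty/H$, and so

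$$\|U\|_\infty\le Cx\rho\,y_n^\gamma.$$

For (i), take $n=m$, so that $y_n=H$. Since $F(z)=1$ and $|F'|\le2/(H\rho)$, we obtain $|R'(z)|\le10\|U\|_\infty/(H\rho)$.

For (ii), take the largest $n\le m$ with $n^2\le\ell/(4y\rho)$, or $n=1$ if there is none. Then $y_n\le\max(H,16y)$. Also $F(u)\ge1/2$, by Markov's inequality or because $F_1\equiv1$. Bernstein's inequality gives $|U'(u)|\le2\|U\|_\infty/(\rho\sqrt y)$ and $|F'(u)|\le1/(\rho\sqrt y)$. Hence $|R'(u)|\le C\|U\|_\infty/(\rho\sqrt y)$. ∎

**Lemma 7.5.** *Let $1\le x\le(\log T)^{14\gamma}$.*

*(i) Rivals with $\chi(f,g)\le x$ satisfy $|r(f)-r(g)|\le Cx^2m^2\rho$.*

*(ii) Each set $S_x^\pm(f)$ has diameter at most $Cx^3\rho$.*

*Proof.* (i) Put $H=\min\{H_1,\ |r(f)-r(g)|/(m^2\rho)\}$. The slope of $f-g$ changes by $\Delta_f$ at $r(f)$. Lemma 7.4(i), applied on both sides of $r(f)$, gives $c\le CxH^{\gamma-1}+o(1)$. Hence $H\le Cx^2$. Since $28\gamma<1/6$, this forces $H<H_1$ and proves (i).

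(ii) By symmetry, consider rivals $g_1,g_2$ of $f$ with $\chi(f,g_i)\le x$ and kinks $r(f)<r_1<r_2$. Put $y=(r_2-r_1)/\rho\le4\log^{13}T$. Both $f$ and $g_2$ are differentiable at $r_1$, so

$$\Delta_{g_1}=(g_1-f)'(r_1+)+(f-g_2)'(r_1)+(g_2-g_1)'(r_1-).$$

By (3.1), both $\|g_1-f\|_{(r_1)}$ and $\|g_2-g_1\|_{(r_1)}$ are at most $x+x\omega(y)\le C(\log T)^{27\gamma}$. Since $27\gamma<(1-\gamma)/6$, Lemma 7.4(i) with $H=H_1$ shows that the first and third terms are $o(1)$.

For the middle term, apply Lemma 7.4(ii) with $V=[r(f),r_2]$ and $z=r_2$. By part (i), this interval has $H\le Cx^2\le H_1$. We obtain $c\le Cx(y+H)^\gamma y^{-1/2}+o(1)$. Thus either $y\le H$ or $y^{1/2-\gamma}\le Cx$. In both cases $y\le Cx^3$. ∎

For the lower bounds, let $\mathbb P_g$ be the law of the model with $\phi_1=g$ and the other parameters as in Section 5. If $|f|\le b\le1/2$, then $\mathbb E_fX_t^2\le(1-b^2)^{-1}$. Hence

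$$\mathrm{KL}(\mathbb P_f,\mathbb P_g)=\frac12\sum_t(f-g)^2(t/T)\,\mathbb E_fX_{t-1}^2\le\sum_t(f-g)^2(t/T). \tag{7.4}$$

The last lemma adapts a standard truncation argument; compare Dümbgen and Spokoiny (2001).

**Lemma 7.6.** *Let $J\to\infty$, and let $g_1,\dots,g_J$ satisfy $|g_j|\le b\le1/2$. Let $V_1,\dots,V_J$ be intervals at mutual distance at least $2/T$. Suppose that*

$$\max_j\sum_{t/T\notin V_j}g_j^2(t/T)\to0,\qquad\limsup\frac{\max_j\sum_tg_j^2(t/T)}{2(1-b^2)\log J}<1.$$

*Then the total variation distance between $J^{-1}\sum_j\mathbb P_{g_j}$ and $\mathbb P_0$ tends to zero.*

*Proof.* By (7.4) and Pinsker's inequality, we may set $g_j=0$ outside $V_j$. The likelihood ratios $\mathcal L_j=d\mathbb P_{g_j}/d\mathbb P_0$ then involve disjoint sets of observations, so they are independent under $\mathbb P_0$. Under $\mathbb P_{g_j}$,

$$\log\mathcal L_j=\sum_tg_j(t/T)X_{t-1}\varepsilon_t+\frac12\sum_tg_j^2(t/T)X_{t-1}^2.$$

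Its mean is at most $\sum_tg_j^2(t/T)/\{2(1-b^2)\}$. Its variance is $O(\log J)$, since the first sum is a martingale and the map $(\varepsilon_t)\mapsto(X_t)$ has norm at most two. Hence $\pi:=\max_j\mathbb P_{g_j}(\mathcal L_j>J^\lambda)\to0$ for some fixed $\lambda<1$.

Under $\mathbb P_0$, the variable $\mathcal L_j\mathbb 1_{\{\mathcal L_j\le J^\lambda\}}$ has mean in $[1-\pi,1]$ and variance at most $J^\lambda$. Therefore $\mathbb E_0|J^{-1}\sum_j\mathcal L_j-1|\le J^{(\lambda-1)/2}+2\pi\to0$. ∎

### 7.2 Proofs

**Proof of Theorem 4.1.** The definition of $q^*$ is equivalent to

$$v_*(q^*)^6/T=3\kappa^2/(2\log T). \tag{7.5}$$

(a) By Section 2.2, each kernel $K=K_i$ satisfies

$$\|K\|_2^2\le(1+o(1))(1+\eta)v_*Q^6,\qquad\|K\|_\infty\le CQ^4,\qquad\|K\|_1\le CT^{1/3}\log^6T,$$

and $|K'|\le CQ^6$ away from $0$ and $\pm d$. Write $K^z=K(\cdot-z)$. Since $N^{-2/3}\le T^{-4/9}$, Lemma 7.3(i) gives, on $\Omega$ and uniformly in $z$,

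$$\hat\Delta_i(z)=\int K^z\theta+\Xi(K^z)+o(1).$$

*The true kink is flagged.* Choose $i$ with $r\in[a_i,a_{i+1}]$, and a grid point $z$ with $|z-r|\le1/T$. The coordinates of $\theta(r+\cdot)$ belong to $\mathcal S_Q(a_i,1-a_{i+1})$, so (2.4) gives $\int K^r\theta=\Delta_\theta+o(1)$. Replacing $r$ by $z$ changes the integral by at most $C\|K\|_1Q^2/T=o(1)$. The variance of $\Xi(K^z)$ is $O(1/\log T)$, and $\mathbf I(Y_Q(z))=\mathbf I(\theta(r))+o(1)$ on $\Omega$. Hence $\mathbb P(z\in\hat C)\to1$.

*Distant points have negligible mean.* Call a grid point $z$ distant if $|z-r|>D$. Under $\mathcal N$, call all grid points distant. For such $z$, the interval $[z-d,z+d]$ lies at least $D/2$ from the ends of its polynomial piece. Apply Bernstein's inequality $j$ times, shortening the piece by $D/(2j)$ at both ends each time. This gives

$$|\theta^{(j)}|\le C\big(CQ\sqrt{j/D}\big)^j\quad\text{on }[z-d,z+d].$$

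Note that $Qd/\sqrt D\to0$. Taking $j=1$ shows that $\theta=\theta(z)+o(1)$ on this interval. Taking $j=\lceil\log T\rceil$ shows that the Taylor polynomial $R$ of $\theta(z+\cdot)$ of degree $j-1$ has error at most $T^{-2}$ on $[-d,d]$. By (7.1), $|R|\le e^{\log^2T}$ on $[-1,1]$. Since $\int\Psi\zeta_{Q+n_\Psi}R=\Delta R=0$, the tail bound in (2.4) yields $\int K^z\theta=o(1)$.

*Distant points are not flagged.* Choose a $(\rho/\log^6T)$-net of the distant points that consists of at most $CT^{1/3}\log^6T$ distant points. If $z'$ is the net point nearest to $z$, then

$$\|K^z-K^{z'}\|_2^2\le C\big(Q^{12}|z-z'|^2d+Q^8|z-z'|\big)\le CQ^6/\log^6T.$$

Lemma 7.3(ii) with $x=2\log T$ gives $\max_z|\Xi(K^z)-\Xi(K^{z'})|=o_p(1)$.

Fix a finite set of unit vectors $e$ such that $|y|\le(1-\eta)^{-1/2}\max_ee^\top y$ for all $y$. By Lemma 7.3(iii) and (7.5),

$$\operatorname{Var}\{e^\top\mathbf I(\theta(z'))^{1/2}\Xi(K^{z'})\}\le(1-\eta)^5\frac{3\kappa^2}{2\log T}.$$

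Apply Lemma 7.3(ii) with $x=\frac13\log T+7\log\log T$, and take a union bound over $z'$, $e$ and $i$. With probability tending to one, the scan statistic is at most $(1-\eta)^2\kappa+o(1)$ at all distant points. This is below the threshold $(1-\eta)\kappa$, which proves (a).

(b) Use Model 1 at the locations $r_j=\nu+3jd\le\nu+\beta$, with $V_j=[r_j-d,r_j+d]$. These curves belong to $\mathcal K$. Their number $J$ satisfies $\log J\sim\frac13\log T$, and $b=\|g\|_\infty\to0$. The first condition of Lemma 7.6 follows from (2.4). Since $\|(g^2)'\|_\infty\to0$, (2.3) and (7.5) give

$$\sum_tg^2(t/T-r_j)\le\frac{T\kappa^2}{\|\zeta\|_2^2}+o(1)\le\frac{1+o(1)}{(1+\eta)^5}\cdot\frac23\log T.$$

This is the second condition. Hence $\mathcal E_T(\mathcal K)\to1$.

The lemma also applies separately to the first third and to the last third of the locations. The two resulting mixtures therefore merge in total variation, while their locations are at least $\beta/4$ apart. An estimator of $r$ with error less than $\beta/8$ at confidence $1-\alpha$ would distinguish them with total error probability at most $2\alpha<1$. Hence $\beta T/8\le\mathcal R_T(\mathcal K)\le T$. ∎

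**Proof of Theorem 4.2.**

*Upper bound for the second step.* This part holds for every $q\le(1-\eta)q^*$. Apply Lemma 7.3 with $Q=q$ and $K=\rho^{-1}\mathbb 1_{[j\rho,(j+1)\rho]}$. The remainder in (i) is $O(\rho)$, and (ii) gives $\mathbb P(|\Xi(K)|>x\rho)\le Ce^{-cx}$. Let $f^*\in\mathcal G$ approximate the true curve as in Section 3.3. For every fixed $z$ and $x\ge1$,

$$\mathbb P\big(\Omega,\ \|Y_q-f^*\|_{(z)}>x\big)\le C\sum_je^{-cx\,\omega(|j-z/\rho|)}\le C/x.$$

The sum of $x^{-1/2}$ over dyadic $x$ is finite. Together with Theorem 4.1(a), this shows that $f^*$ is accepted with probability at least $1-C/A-o(1)$. Choose $A$ so that this exceeds $1-\alpha/2$.

Now suppose that $f$ and $g$ are both accepted. Their kinks are at most $4D$ apart, so either they are less than $32m^2\rho$ apart or $f$ and $g$ are rivals. In the second case, (3.1) gives

$$\chi(f,g)\le A+A\,\omega(4\log^{13}T)\le\tfrac12(\log T)^{14\gamma}.$$

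Let $x$ be the dyadic number with $x/2<\chi(f,g)\le x$. By Lemma 7.5(ii), $r(g)$ is within $Cx^3\rho$ of one of the points $z_x^\pm(f)$. Acceptance and (3.1) give $\|Y_q-f\|_{(r(g))}\le CAx^{1/2+3\gamma}$. The same holds with $f$ and $g$ exchanged. Hence

$$x/2<\chi(f,g)\le A+CAx^{1/2+3\gamma},$$

so $x\le CA^3$. Lemma 7.5(i) now gives $|r(f)-r(g)|\le CA^6m^2\rho$. Taking $f=f^*$, we conclude that

$$\mathbb P\big(|\hat r^{(2)}-r|\le C_\alpha M^2\rho\big)\ge1-\alpha/2. \tag{7.6}$$

*Upper bound for the third step.* Suppose that $\bar Lq^2\rho\le c_1\le1$. Then $\bar L\le\Lambda^{1/3}$, so $M\le4/3$. By (7.6), we can choose $A'$, independently of $c_1$, such that $|z-r|\le\delta$ with probability at least $1-\alpha/2$. At most $2A'+1$ multiples $z$ of $\rho$ have this property, so it suffices to treat each of them as fixed.

Let $\theta_\pm$ be the two polynomial pieces, extended to the real line, and put $V=[z-\delta,z+\delta]$. By (3.2) and Lemma 7.3, the estimates of their $j$th derivatives at $z\pm\delta$ have error $O_p(q^{2j+1}/\sqrt T)$. Since $q^2\delta\to0$, (7.1) and Taylor's formula give $|\theta_\pm''|\le C\bar Lq^2$ and $|\theta_\pm'''|\le C\bar Lq^4$ throughout $V$. The error of the quadratic approximation is therefore at most

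$$C\bar Lq^4\delta^3\le C_\alpha q^2\rho^2\le C_\alpha q/\sqrt T.$$

Consequently, $e_T:=\sup_V(|\hat\theta_--\theta_-|+|\hat\theta_+-\theta_+|)=O_p(q/\sqrt T)$.

If $c_1$ is small enough, then for $u\in V$,

$$|\theta_+(u)-\theta_-(u)|\ge(|\Delta_\theta|-C\bar Lq^2\delta)|u-r|\ge c|u-r|.$$

Since $\theta_+(r)=\theta_-(r)$, the definition of $\hat r^{(3)}$ gives $c|\hat r^{(3)}-r|\le2e_T$. This proves the upper bound in (a).

*Lower bound in (a).* If two members of $\mathcal K$ have total variation distance less than $1-2\alpha$, then $\mathcal R_T(\mathcal K)$ is at least half the distance between their values of $\tau$.

In Model 2, $f_1$ is continuous, and its slope changes by $\kappa\{1-\delta F_q'(0)\}\ge\kappa$ because $F_q'(0)\le0$. Since $q^2\delta\to0$, both curves and their slopes are bounded by $2\kappa$. Thus both belong to $\mathcal K$. By (2.2),

$$\sum_t(f_0-f_1)^2(t/T)\le C\delta^2(1+T\delta+T/q^2)\le Cc_0^2.$$

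For small $c_0$, (7.4) and Pinsker's inequality give $\mathcal R_T(\mathcal K)\ge c_0q\sqrt T/2$.

*Lower bound in (b).* We use Model 3, and first choose $k$. Put $\lambda=256/(q^2\rho_0)=256\Lambda^{1/3}/c_0$, and let $k$ be the largest integer with

$$512\,\lambda^{4k-3}\le\bar L. \tag{7.7}$$

With $c_2=2^{17}/c_0$, the hypothesis of (b) says exactly that $k\ge1$. It also forces $q\to\infty$. Since $\lambda\ge e$ and $\bar L\le q^2$, we have $\mu\le1+2\log q\le q$. Since $\max(512,\lambda)\le\Lambda$, maximality of $k$ gives $\bar L\le\Lambda^{4k+2}$, and hence $M\le7k$. Finally, $q/(8k)\le n\le q/(2k)$, so

$$q^2\rho_0/64\le n^2\delta\le q^2\rho_0/4\to0.$$

Next we check that $f_0,f_1\in\mathcal K$. The degree of $P$ is at most $\mu n\le q$. By (2.2), $0\le R\le k^{-2}$ and $0\le\Phi\le n^{-2}$ on $[0,1]$. Chebyshev's growth bound and (7.7) give, on $[0,1]$,

$$\|P\|_\infty\le2\kappa\rho_0\{4/(n^2\delta)\}^\mu\le2\kappa\rho_0\lambda^\mu=512\,\kappa q^{-2}\lambda^{4k-3}\le\kappa\bar L/q^2.$$

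Thus $|P|\le\kappa$ and $|P'|\le2\kappa\bar L\le L$.

We have $\Phi'(0)=1$ and, by (2.1), $|\Phi''|\le2n^2$. Hence $1/2\le\Phi'\le3/2$ on $[0,2\delta]$, and $2\delta/3\le u_1\le2\delta$. Since $R(0)=R(1)=0$ and $R'(0)=-R'(1)=1$, it follows that

$$P(0)=P(u_1)=0,\qquad P'(0)=2\kappa,\qquad P'(u_1)\le-\kappa.$$

So both curves are continuous and have kinks of the required size.

They differ only on $[1/2,1/2+u_1]$. For $x\in[0,1]$ and $\bar x=\min(x,1-x)$, (2.2) gives $R(x)\le\min\{\bar x,2/(k^4\bar x)\}$. Therefore $|P(u)|\le C\min(\bar u,\rho_0^2/\bar u)$ on $[0,u_1]$, where $\bar u=\min(u,u_1-u)$. It follows that

$$\sum_t(f_0-f_1)^2(t/T)\le C(T\rho_0^3+\rho_0^2)\le Cc_0^3+o(1),$$

with $C$ independent of $k$ and $c_0$. For small $c_0$, we obtain $\mathcal R_T(\mathcal K)\ge Tu_1/2\ge c_0M^2T^{2/3}/147$. ∎

**Proof of Theorem 4.3.** Suppose that $\bar L\le c_3T/\log T$. Let $B$ be a block of $n$ consecutive time points on one side of the jump, and let $t\in B$. By (7.2), the average of $W_sW_s^\top$ over $B$ has mean $\Sigma(\theta_t)+O(1/n+n\bar L/T)$. By (7.3) and the continuity of $G$, there is a $c'>0$ such that

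$$\mathbb P(|\hat\theta(B)-\theta_t|>\kappa/8)\le Ce^{-c'n}\qquad\text{for }1/c'\le n\le c'T/\bar L.$$

Put $n_1=\lceil2\log T/c'\rceil$, and choose $c_3$ so small that $n_1\le c'T/\bar L$. For an integer $A\ge1/c'$, flag an integer $s\in[\nu T-1,(1-\nu)T]$ if

$$|\hat\theta(\{s+1,\dots,s+n\})-\hat\theta(\{s-n+1,\dots,s\})|\ge\kappa/2\qquad\text{for all }A\le n\le n_1.$$

The point $\lfloor\tau\rfloor$ is flagged with probability at least $1-Ce^{-c'A}$. A point at distance $j\ge A$ from it is flagged with probability at most $Ce^{-c'\min(j,n_1)}$, as is seen by taking $n=\min(j,n_1)$. These probabilities sum to at most $Ce^{-c'A}+C/T$. A large constant $A$ gives $\mathcal R_T(\mathcal J)\le A+1$. Under $\mathcal N$, the probability of any flag is $O(1/T)$, so the choice $A=n_1$ gives $\mathcal E_T(\mathcal J)\to0$.

If $\bar L\ge T/\log T$, then Model 4 belongs to $\mathcal J$, because $n\le q$ and its slope is at most $2\kappa n^2\le L$. Take $r_j=\nu+2jT^{-1/2}\le1-\nu$ and $V_j=[r_j,r_j+T^{-1/2}]$, so that $2\log J\sim\log T$. By (2.2), the sum of squared coefficients is at most $\kappa^2(1+2T/n^2)\le(1/8+o(1))\log T$. The part outside $V_j$ is $O(T^{3/2}/n^4)=o(1)$. Lemma 7.6 applies with $b=1/4$, and both conclusions follow as in the proof of Theorem 4.1(b). ∎
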